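\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ber}{\mathrm{Ber}}
\newcommand{\ind}{\mathbf{1}}

\title{\bf An elementary proof of the detection threshold in high-dimensional Gaussian models with 1-bit communication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Szab\'o, Vuursteen and van Zanten determined how large a signal in Gaussian noise must be for it to be detected by machines that send one bit each. We give a short proof of their lower bound, with a better constant. The proof uses Bessel's and Pinsker's inequalities to build an undetectable signal one coordinate step at a time. We also give a short proof of their matching upper bound.
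\end{abstract}

\section{Introduction}

When data are held at many locations and communication is costly, decisions have to be based on short messages. The resulting detection problems have a long history in engineering, see e.g.\ \cite{TS81}. More recent work asks how the price of compressing the data grows with the dimension and with the number of machines.

In the normal-means model with one bit per machine, this question was answered by Szab\'o, Vuursteen and van Zanten \cite{SVZ22}. Suppose that $n$ observations from $N_d(\mu,I_d)$ are shared equally among $m$ machines, which have a public coin. Then $\mu=0$ can be tested against $\|\mu\|\ge\rho$ precisely when $\rho^2$ is at least of the order
\[
\frac{\sqrt{d(m\wedge d)}}{n}.
\]

The lower bound is the hard half of this result, and we know of three approaches to it. In \cite{SVZ22} the signal is drawn from a Rademacher prior and a mutual information is split into two terms. Each term needs its own strong data processing inequality, and one of these rests on a sub-Gaussian estimate for the likelihood ratio of a Gaussian mixture. Acharya, Canonne and Tyagi \cite{ACT20} use a Taylor expansion to treat the case $m=n$, $\rho\le1$ (see the discussion in \cite[Section 1.1]{SVZ23}). Finally, \cite{SVZ23} combines a Gaussian prior with an inequality of Brascamp--Lieb type. That method also gives the sharp rates for longer messages and for private coins, which we do not address. Protocols for further variants of the problem are given in \cite{CN26}.

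The proof in this paper only ever compares two single signals. We show that at \emph{any} signal there is a coordinate whose increase by one local standard deviation changes the rejection probability by at most $\sqrt{m/d}$. Starting at zero, we can therefore take of the order $\sqrt{d/m}$ such steps before the test notices. Every step adds at least $m/n$ to $\|\mu\|^2$, which gives the rate $\sqrt{dm}/n$. If $m\ge d$, there is room for only one shortened step, which gives the rate $d/n$. No prior, mixture likelihood or strong data processing inequality is needed.

The estimate for a single step adapts a known idea. Orthogonality of coordinatewise likelihood ratios is used for distributed estimation by Acharya, Canonne, Sun and Tyagi \cite{ACST23}, and related bounds for score functions appear in \cite{HOW18,BHO20}. The difficulty of finding a single shifted coordinate from few bits was studied by Shamir \cite{Sha14}, and a two-point argument for 1-bit uniformity testing appears in \cite[Proposition 6.11]{ACT18}. Adding up small differences along a chain is the hybrid argument of cryptography \cite{GM84}. What we have not found in earlier work is that repeating the single step from a moving base point gives the sharp testing rate for all $m$ and $d$.

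For the upper bound we keep the three tests of \cite{SVZ22}, with different thresholds. The main simplification concerns the comparison of a central and a noncentral chi-square variable. There a symmetry argument replaces the Poisson expansion and the local limit theorem used in \cite{SVZ22}.

Section \ref{sec:setting} fixes the model. Section \ref{sec:main} states the two theorems and derives the lower bound from one lemma. The upper bound is proved in Section \ref{sec:upper}, and the lemmas are proved in Sections \ref{sec:lemmas-upper} and \ref{sec:lemma-lower}.

\section{Problem setting and notation}\label{sec:setting}

Machine $j\in\{1,\dots,m\}$ observes
\[
X^{(j)}=\mu+\sqrt{\frac mn}\,Z^{(j)},
\]
where $\mu\in\R^d$ is unknown and the $Z^{(j)}$ are independent $N_d(0,I_d)$ vectors. The public coin $U$ is independent of the data, and its law does not depend on $\mu$. Machine $j$ computes a bit $T^{(j)}$ from $X^{(j)}$, $U$ and possibly its own independent randomness. A distributed test $T$ is a $\{0,1\}$-valued function of $T^{(1)},\dots,T^{(m)}$, and $\mathcal T_{dist}$ is the class of all such tests. Our proofs apply unchanged if $T$ may also depend on $U$.

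For $\rho>0$, the risk of $T$ for testing $H_0:\mu=0$ against $H_\rho:\|\mu\|\ge\rho$ is
\[
\mathcal R(H_\rho,T)=P_0(T=1)+\sup_{\|\mu\|\ge\rho}P_\mu(T=0).
\]
We rescale to unit noise by setting
\[
\theta=\sqrt{\frac nm}\,\mu,\qquad r=\sqrt{\frac nm}\,\rho,\qquad
Y^{(j)}=\sqrt{\frac nm}\,X^{(j)}=\theta+Z^{(j)}.
\]
The alternative then reads $\|\theta\|\ge r$. We write $\beta(\theta)=P_\mu(T=1)$ for the power function of $T$ on this scale.

\subsection{Notation}

The symbols $\wedge$ and $\vee$ stand for minimum and maximum, $\|\cdot\|$ is the Euclidean norm, and $e_1,\dots,e_d$ is the standard basis of $\R^d$. Logarithms are natural and $D_{KL}$ is the Kullback--Leibler divergence. With $\Phi$ the standard normal distribution function, we put $\psi=\Phi-1/2$. This function is odd, increasing, and concave on $[0,\infty)$. Since $\psi(1)>1/3$,
\begin{equation}\label{eq:psi}
\psi(x)\ge (x\wedge1)/3\qquad\text{for }x\ge0.
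\end{equation}

\section{Main results}\label{sec:main}

\subsection{The lower bound}

The first theorem is Theorem 1 of \cite{SVZ22}, with $(1-\alpha)^2/2$ in place of $(1-\alpha)^2/384$.

\begin{theorem}\label{thm:lower}
For all $n,m,d$, all $\rho>0$ and every $T\in\mathcal T_{dist}$,
\begin{equation}\label{eq:risk}
\mathcal R(H_\rho,T)\ge 1-\sqrt{\frac{n\rho^2}{d}+\frac{n^2\rho^4}{dm}}.
\end{equation}
In particular, if $\alpha\in(0,1)$, $0<c_\alpha\le(1-\alpha)^2/2$ and
\begin{equation}\label{eq:small}
\rho^2<c_\alpha\frac{\sqrt{d(m\wedge d)}}{n},
\end{equation}
then $\inf_{T\in\mathcal T_{dist}}\mathcal R(H_\rho,T)>\alpha$.
\end{theorem}

We need one lemma, which says that the power function cannot change quickly in all coordinate directions at once. It is proved in Section \ref{sec:lemma-lower}.

\begin{lemma}\label{lem:step}
For every $T\in\mathcal T_{dist}$, $\theta\in\R^d$ and $0<a\le1$,
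\[
\sum_{i=1}^d\big(\beta(\theta+ae_i)-\beta(\theta)\big)^2\le ma^2.
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $k=\lceil r^2\rceil$ and $a=r/\sqrt k\le1$. By Lemma \ref{lem:step}, from any point $\theta$ there is a step $\theta\mapsto\theta+ae_i$ that changes $\beta$ by at most $a\sqrt{m/d}$. Take $k$ such steps, starting at $0$. The endpoint is $\theta^*=a(k_1,\dots,k_d)$ for nonnegative integers $k_i$ with sum $k$. It lies in the alternative, because
\[
\|\theta^*\|^2=a^2\sum_{i=1}^d k_i^2\ge a^2k=r^2.
\]
Hence, by the triangle inequality and $k^2a^2=kr^2\le r^2+r^4$,
\[
1-\mathcal R(H_\rho,T)\le\beta(\theta^*)-\beta(0)\le ka\sqrt{\frac md}
\le\sqrt{\frac md\,(r^2+r^4)}.
\]
Substituting $r^2=n\rho^2/m$ gives \eqref{eq:risk}. Under \eqref{eq:small}, the expression under the root in \eqref{eq:risk} is less than $c_\alpha+c_\alpha^2\le(1-\alpha)^2$. It does not depend on $T$, so the second claim follows.
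\end{proof}

The proof also shows which signals are hard to detect. Under \eqref{eq:small} we have $r^2<\sqrt{d/m}$, so the conclusion persists if the alternative is restricted to nonnegative signals with at most $\lceil\sqrt{d/m}\,\rceil$ nonzero coordinates.

\subsection{Tests matching the lower bound}

For $\alpha\in(0,1)$ define
\begin{equation}\label{eq:constants}
\kappa=\sqrt{\tfrac12\log(8/\alpha)}>1,\qquad
M_\alpha=(72\kappa)^2,\qquad
C_\alpha=\frac{32M_\alpha}{\alpha}\vee\frac{144\kappa^2}{\alpha^2}.
\end{equation}

\begin{theorem}\label{thm:upper}
Let $\alpha\in(0,1)$. Whenever
\begin{equation}\label{eq:large}
\rho^2\ge C_\alpha\frac{\sqrt{d(m\wedge d)}}{n},
\end{equation}
some $T\in\mathcal T_{dist}$ has $\mathcal R(H_\rho,T)\le\alpha$.
\end{theorem}

This implies Theorem 2 of \cite{SVZ22}. Indeed, the constant there is at least $64M_\alpha^2/\alpha$ and at least $10^4\alpha^{-5/2}\log(16/\alpha)$, so it exceeds our $C_\alpha$.

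As in \cite{SVZ22}, the test depends on the range of $m$. If $M_\alpha<m\le d$, machine $j$ privately draws $W^{(j)}\sim N_d(0,I_d)$ and sends
\begin{equation}\label{eq:normbit}
T^{(j)}=\ind\big\{\|Y^{(j)}\|>\|W^{(j)}\|\big\}.
\end{equation}
If $m>M_\alpha\vee d$, the public coin is $U\sim N_d(0,I_d)$ and machine $j$ sends
\begin{equation}\label{eq:signbit}
T^{(j)}=\ind\big\{U^\top Y^{(j)}\ge0\big\}.
\end{equation}
In both ranges the bits are combined by the rule
\begin{equation}\label{eq:vote}
T=\ind\bigg\{\Big|\sum_{j=1}^m\big(T^{(j)}-\tfrac12\big)\Big|\ge\kappa\sqrt m\bigg\}.
\end{equation}
If $m\le M_\alpha$, the first machine decides alone:
\begin{equation}\label{eq:single}
T=T^{(1)}=\ind\big\{\|Y^{(1)}\|^2\ge d+\tau/2\big\},\qquad \tau=32\sqrt d/\alpha.
\end{equation}

\section{Proof of Theorem \ref{thm:upper}}\label{sec:upper}

By \eqref{eq:large}, every $\theta$ in the alternative satisfies
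\begin{equation}\label{eq:theta}
\|\theta\|^2\ge C_\alpha\sqrt{d(m\wedge d)}/m.
\end{equation}
Given $U$, the bits in \eqref{eq:normbit} or \eqref{eq:signbit} are independent with a common success probability $p$, and $p=1/2$ under $H_0$. By Hoeffding's inequality \cite{Hoe63}, a sum of $m$ independent $\Ber(p)$ variables differs from $mp$ by $\kappa\sqrt m$ or more with probability at most $2e^{-2\kappa^2}=\alpha/4$. Thus the test \eqref{eq:vote} has type I error at most $\alpha/4$. Its type II error given $U$ is also at most $\alpha/4$ whenever
\begin{equation}\label{eq:bias}
|p-1/2|\ge2\kappa/\sqrt m.
\end{equation}

\subsection{Case 1: $M_\alpha<m\le d$}

Here \eqref{eq:theta} gives $\|\theta\|^2\ge144\kappa\sqrt{d/m}\ge2$. By Lemma \ref{lem:norm} below and $m>(72\kappa)^2$,
\[
p-\frac12\ge\frac1{36}\Big(1\wedge\frac{72\kappa}{\sqrt m}\Big)=\frac{2\kappa}{\sqrt m}.
\]
So \eqref{eq:bias} holds and the risk is at most $\alpha/2$.

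\subsection{Case 2: $m>M_\alpha\vee d$}

Here $p-1/2=\psi(U^\top\theta/\|U\|)$. By Lemma \ref{lem:angle} below and \eqref{eq:theta}, with probability at least $1-\alpha/2$,
\[
\frac{|U^\top\theta|}{\|U\|}\ge\frac{\alpha\|\theta\|}{2\sqrt d}
\ge\frac\alpha2\sqrt{\frac{C_\alpha}{m}}\ge\frac{6\kappa}{\sqrt m}.
\]
Since $6\kappa/\sqrt m\le1$, inequality \eqref{eq:psi} gives \eqref{eq:bias} on this event. The risk is therefore at most $\alpha/4+\alpha/4+\alpha/2=\alpha$.

\subsection{Case 3: $m\le M_\alpha$}

Here \eqref{eq:theta} gives $\|\theta\|^2\ge C_\alpha\sqrt d/M_\alpha\ge\tau$. The statistic $\|Y^{(1)}\|^2$ has mean $d+\|\theta\|^2$ and variance $2d+4\|\theta\|^2$. By Chebyshev's inequality, the risk of \eqref{eq:single} is at most
\[
\frac{2d}{(\tau/2)^2}+\sup_{\|\theta\|^2\ge\tau}\frac{2d+4\|\theta\|^2}{(\|\theta\|^2/2)^2}
=\frac{16d}{\tau^2}+\frac{16}{\tau}\le\frac{\alpha^2}{64}+\frac\alpha2\le\alpha.
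\]
This completes the proof. \qed

\section{Lemmas for Theorem \ref{thm:upper}}\label{sec:lemmas-upper}

\begin{lemma}\label{lem:norm}
Let $d\ge2$, let $Z,W$ be independent $N_d(0,I_d)$ vectors, and let $\|\theta\|^2\ge2$. Then
\[
\Pr\big(\|\theta+Z\|>\|W\|\big)-\frac12\ge\frac1{36}\Big(1\wedge\frac{\|\theta\|^2}{2\sqrt d}\Big).
\]
\end{lemma}

\begin{proof}
By rotation invariance, take $\theta=\sqrt2\,he_1$ with $h\ge1$. The vectors $A=(\theta+Z+W)/\sqrt2$ and $B=(\theta+Z-W)/\sqrt2$ are independent $N_d(he_1,I_d)$, and $\|\theta+Z\|^2-\|W\|^2=2A^\top B$. Write $A_1=h+G$ and $V=\sum_{i\ge2}A_i^2$, so that $G\sim N(0,1)$ and $V\sim\chi^2_{d-1}$ are independent. Conditioning on $A$ shows that the left-hand side of the claim equals
\[
\E\,\psi\Big(\frac{hA_1}{\|A\|}\Big)=\E\,g(h+G),\qquad\text{where}\quad
g(t)=\E\,\psi\Big(\frac{ht}{\sqrt{t^2+V}}\Big).
\]
The function $g$ is odd and nondecreasing. Hence $g(h+G)+g(h-G)$ is always nonnegative, and it is at least $g(h)$ when $|G|\le h$. By the symmetry of $G$,
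\[
\E\,g(h+G)\ge\tfrac12\Pr(|G|\le h)\,g(h)=\psi(h)g(h)\ge g(h)/3.
\]
By Markov's inequality, $V\le2d$ with probability at least $1/2$. On this event $h^2+V\le4(h^2\vee d)$, so $h^2/\sqrt{h^2+V}\ge(1\wedge h^2/\sqrt d)/2$. Now \eqref{eq:psi} gives $g(h)\ge(1\wedge h^2/\sqrt d)/12$, as required.
\end{proof}

The next lemma is the standard small ball estimate for a random direction.

\begin{lemma}\label{lem:angle}
For $U\sim N_d(0,I_d)$, $\theta\ne0$ and $0<t<1$,
\[
\Pr\bigg(\frac{|U^\top\theta|}{\|U\|}<\frac{t\|\theta\|}{\sqrt d}\bigg)\le t.
\]
\end{lemma}

\begin{proof}
We may take $\theta=e_1$. With $V=\sum_{i\ge2}U_i^2$, the event is $|U_1|<t\sqrt{V/(d-t^2)}$. The variable $|U_1|$ is independent of $V$ and has density at most $1$. By Jensen's inequality, the probability is therefore at most $t\sqrt{(d-1)/(d-t^2)}\le t$.
\end{proof}

\section{The lemma for Theorem \ref{thm:lower}}\label{sec:lemma-lower}

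We use Pinsker's inequality \cite[Lemma 2.5]{Tsy09}: for probability measures $P,Q$ and any event $A$, we have $2(P(A)-Q(A))^2\le D_{KL}(P\|Q)$.

\begin{proof}[Proof of Lemma \ref{lem:step}]
The function $\beta$ is the average of the conditional power functions given $U$. By Jensen's inequality we may therefore assume that $U$ is fixed. The bits are then independent. Let $f_j(y)\in[0,1]$ be the probability that machine $j$ sends $1$ when $Y^{(j)}=y$. With $Z\sim N_d(0,I_d)$, put
\[
p_j=\E f_j(\theta+Z),\qquad p_{ij}=\E f_j(\theta+ae_i+Z),\qquad \xi_i=e^{aZ_i-a^2/2}-1.
\]
Since $1+\xi_i$ is the likelihood ratio of $N_d(ae_i,I_d)$ to $N_d(0,I_d)$,
\[
p_{ij}-p_j=\E\big[(f_j(\theta+Z)-p_j)\,\xi_i\big].
\]
The variables $\xi_1,\dots,\xi_d$ are independent and centred, hence orthogonal, and each has variance $e^{a^2}-1\le2a^2$. Bessel's inequality and $f_j^2\le f_j$ give
\begin{equation}\label{eq:bessel}
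\sum_{i=1}^d(p_{ij}-p_j)^2\le2a^2\operatorname{Var}f_j(\theta+Z)\le2a^2p_j(1-p_j).
\end{equation}
In particular, a machine with $p_j\in\{0,1\}$ has $p_{ij}=p_j$ for all $i$, and we omit it from the sums below. By Pinsker's inequality, additivity of $D_{KL}$ over independent bits, and $\log x\le x-1$,
\[
2\big(\beta(\theta+ae_i)-\beta(\theta)\big)^2
\le\sum_jD_{KL}\big(\Ber(p_{ij})\,\|\,\Ber(p_j)\big)
\le\sum_j\frac{(p_{ij}-p_j)^2}{p_j(1-p_j)}.
\]
By \eqref{eq:bessel}, the sum of the right-hand side over $i$ is at most $2ma^2$.
\end{proof}

\end{document}
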